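# Asymptotic equivalence of residuals and errors in a linear model: the critical number of regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with $n$ observations, $p$ centred regressors and i.i.d. errors, we compare the residuals with the unobserved errors in Le Cam's sense. The design is fixed and satisfies three balance conditions. The error density is a known smooth reference density, which may have no moments, times an unknown factor that is bounded below and Hölder of order $s$ on the probability scale. We prove that the two experiments are asymptotically equivalent if and only if $p=o(p_s)$, where $p_s=n^{1-1/s}$ for $s\le2$ and $p_s=n^{(4s-3)/(4s+2)}$ for $s\ge2$. Below this threshold, a randomized correction of the least absolute deviations residuals, followed by a shuffle, gives $n$ i.i.d. draws from the error density up to vanishing total variation.

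## 1. Introduction

Most of the theory of nonparametric density estimation concerns independent observations. In regression the density of interest is that of the errors, which are not observed, and the theory has been carried over to residuals one statistic at a time.

We consider the linear model

$$y_i=x_i^\top\beta+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i\in R^p$ are known, $1\le p<n$ may depend on $n$, and the $e_i$ are i.i.d. with unknown density $f$. The regressors are centred, at least approximately, and any intercept is regarded as part of $f$. No moments are assumed. The least absolute deviations (LAD) estimator $\tilde\beta$ and its residuals $\tilde e_i=y_i-x_i^\top\tilde\beta$ are obtained from

$$\min_{a\in R,\ b\in R^p}\ \sum_{i=1}^n|y_i-a-x_i^\top b|. \tag{1.2}$$

For fixed $p$, Li (1995) proved consistency and asymptotic normality of kernel estimators built on LAD residuals, following Chai, Li and Tian (1991) for least squares. She named the dependence among the residuals as the main obstacle. For growing $p$, the residual empirical process was studied by Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). Mammen showed that its bias can dominate its fluctuation when $p^2/n\to\infty$. In nonparametric regression, Efromovich (2005) matched the integrated squared error of an oracle who knows the errors.

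Each of these works treats one statistic or one loss. The question behind them is *when the residuals are as good as the errors for every statistical purpose*. The residual vector of any regression equivariant estimator determines, and is determined by, the least squares residual vector $Y$. So the question is whether

$$\Delta_n=\inf_{\mathcal K}\ \sup_{f\in\mathcal F_s}\ \mathrm{TV}\big(\text{law of }\mathcal K(Y),\ f^{\otimes n}\big) \tag{1.3}$$

tends to zero, where $\mathcal K$ runs over randomized maps into $R^n$ and $\mathcal F_s$ is a class of densities. Since $Y$ is a function of the errors, $\Delta_n$ is the Le Cam distance between the two experiments.

In this paper we answer the question for the Hölder classes $\mathcal F_s$ and the balanced designs described by conditions (i)–(iv) of section 2. Put

$$t=\min(s,2),\qquad p_s=\begin{cases}n^{1-1/s},&0<s\le2,\\ n^{(4s-3)/(4s+2)},&s\ge2,\end{cases}\qquad \lambda_n=(p/p_s)^{t/2}. \tag{1.4}$$

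Under those conditions we prove, for every $s>0$,

$$c\min(1,\lambda_n)-o(1)\le\Delta_n\le C\lambda_n+o(1). \tag{1.5}$$

Thus equivalence holds exactly when $p=o(p_s)$. For $s\le1$ a single regressor destroys it. For $s=2$ the critical number is $\sqrt n$, and as $s\to\infty$ its exponent tends to one.

The upper bound is constructive. We move the LAD fit by a random amount, drawn from a posterior distribution under a pilot density. Near the threshold, our bound on the Kullback–Leibler divergence of the new residuals from an i.i.d. sample is still a positive power of $n$. We identify the dependence as an explicit quadratic form, by matching a logarithmic Sobolev inequality with an integration by parts. We then show that a random permutation removes it.

Several ingredients have earlier sources. Theil (1965) obtained independent residuals for normal errors. Pitman (1939) introduced the conditional distribution that we use, with $f$ known. Posterior draws and approximate sufficiency serve for parametric model checking in Johnson (2004), Barber and Janson (2022) and Bhaduri et al. (2025). Learning followed by shuffling is used for sample amplification by Axelrod et al. (2022); see also Han and Niles-Weed (2024). The exchange of pilots between two subsamples follows Nussbaum (1996), and our pilot iteration resembles the stochastic EM algorithm of Celeux and Diebolt (1985). One lower bound uses information densities, as in Verdú and Han (1994).

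Equivalence theorems for regression, such as that of Jirak, Meister and Rohde (2026), concern the regression function. The Bernstein–von Mises theorem of Chae, Lin and Dunson (2016), for unknown symmetric errors, concerns $\beta$ and needs fewer than $n^{1/6}$ active regressors. We know of no published equivalence theorem for an unknown error density in (1.1).

Conditions and known results are collected in section 2. Lower bounds are proved in section 3, and the construction and the main theorem are given in section 4. Some consequences follow in section 5.

## 2. Preliminaries

Let $S_n=\sum x_ix_i^\top$ be nonsingular, and let $Z$ have rows $z_i^\top$, where $z_i=S_n^{-1/2}x_i$. Put $H=ZZ^\top=(h_{ij})$, so that $Y=(I_n-H)e$. Functions act on vectors coordinatewise, and $G_\phi(e)=\sum\phi(e_i)z_iz_i^\top$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_2$ for the norm of $L^2[0,1]$, and $\|\cdot\|_{sg}$ for the sub-Gaussian norm. TV is the supremum distance over events and $D$ is the Kullback–Leibler divergence. For a density $f$ let $\psi_f=-f'/f$ and $I(f)=E_f\psi_f^2$.

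The basic conditions are as follows, with a constant $M$.

(i) $|\sum_iz_i|^2\le Mp$.

(ii) $\max_ih_{ii}\le Mp/n$.

(iii) $\|\sum_{i\in A}z_iz_i^\top\|\le M(p/n)\log n$ for every set $A$ of $p$ indices.

(iv) $f_0$ is a known positive $C^3$ density, with distribution function $F_0$ and score $\psi_0$, and $\psi_0'$, $\psi_0''$ are bounded.

Conditions (i)–(iii) hold for fixed $p$ and bounded centred regressors with $S_n/n\to\Sigma>0$. By the usual bounds on random matrices, they also hold with probability tending to one if the entries of the design are i.i.d., standardized and sub-Gaussian and $\log n\le p=o(n)$. The Cauchy, Student, logistic and normal densities satisfy (iv).

Fix $0<c_0<1<L$. The class $\mathcal F_s$ consists of the densities

$$f=f_0\cdot r_f(F_0),\qquad r_f\text{ a density on }[0,1],\quad r_f\ge c_0,\quad\|r_f\|_{C^s}\le L. \tag{2.1}$$

Here $\|r\|_{C^s}$ is $\|r\|_\infty$ plus the Hölder constant, of order $s-j$, of $r^{(j)}$, where $j=\lceil s\rceil-1$. Constants $c,C$ depend only on $M,f_0,s,c_0,L$. We put $N=n^{1/(2s+1)}$.

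LEMMA 2.1. (*Entropy Inequalities*). *For probability measures $\mu,P$, a random variable $W$ and an event $A$,*

$$E_\mu W\le D(\mu\|P)+\log E_P\exp W,\qquad \mu(A)\le\frac{D(\mu\|P)+\log2}{\log(1/P(A))},\qquad 2\,\mathrm{TV}(\mu,P)^2\le D(\mu\|P).$$

LEMMA 2.2. (*Bakry and Émery* (1985), *Bobkov and Ledoux* (2000)). *Let $\Pi$ have density $\exp(-U)$ on a ball, with $\nabla^2U\succeq bI_p$, $b>0$. For every $\mu$ with a smooth positive density on the ball,*

$$D(\mu\|\Pi)\le(2b)^{-1}E_\mu|\nabla\log(d\mu/d\Pi)|^2.$$

LEMMA 2.3. (*Hanson–Wright Inequality; Rudelson and Vershynin* (2013)). *If the $\xi_i$ are independent and centred, $\|\xi_i\|_{sg}\le k$ and $|x|k^2\|B\|\le c$, then*

$$\log E\exp\{x(\xi^\top B\xi-E\xi^\top B\xi)\}\le Cx^2k^4\|B\|_F^2.$$

LEMMA 2.4. (*Hölder Balls*). *If $\|\phi\|_{C^s}\le C$ and $\|\phi\|_2\le\epsilon\le C$, then for integers $j<s$*

$$\|\phi^{(j)}\|_2\le C\epsilon^{1-j/s},\qquad\|\phi^{(j)}\|_\infty\le C\epsilon^{(s-j)/(s+1/2)}.$$

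*Any bounded subset of $C^s[0,1]$ contains an $N^{-s}$-net for $\|\cdot\|_\infty$ with at most $\exp(CN)$ points.*

The first part follows from Taylor approximation on short intervals. For the second, see van der Vaart and Wellner (1996, Theorem 2.7.1).

LEMMA 2.5. (a) (*Tropp* (2012)). *If each index is put in a set $B$ independently with probability $b$, then $\sum_Bz_iz_i^\top\succeq(b/2)I_p$ with probability at least $1-p\exp\{-b/(8\max h_{ii})\}$.*

(b) (*Maurey* (1979)). *If a function $V$ of a uniform permutation of $n$ objects changes by at most $d$ under a transposition, then $\|V-EV\|_{sg}\le Cd\sqrt n$.*

Finally, (iv) gives $f_0(x+d)\ge f_0(x)\exp\{-d\psi_0(x)-Cd^2\}$. Integration in $x$ shows that $\psi_0$ is sub-Gaussian under $f_0$. Integration in $d$ gives $f_0\le C\exp(-c\psi_0^2)$. Hence $f_0,f_0',f_0''$ are bounded, and each $f_0|\psi_0|^j$ vanishes at infinity. This justifies the identity $E_f\phi'=E_f\phi\psi_f$ wherever it is used below.

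## 3. Information lost in the residuals

In this section $\tau=p/n$, and condition (iii) is not needed. For a $C^1$ function $w$ define

$$T_f(w)=\psi_f(e)^\top Hw(e)-\sum_ih_{ii}w'(e_i).$$

LEMMA 3.1. *Assume* (i) *and* (ii). *If $\|w\|_\infty\le b$, $\|w'\|_\infty\le bl$ with $l\ge1$, and $I(f)\le C$, then*

$$E_f[T_f(w)\mid Y]=0,\qquad E_fT_f(w)^2\le Cpb^2(1+\tau l^2).$$

PROOF. The product $-T_f(w)f^{\otimes n}$ is the divergence of the field $f^{\otimes n}Hw(e)$. This field is orthogonal to the gradient of every smooth function of $Y$, which gives the first claim. With $\bar w=w-E_fw$,

$$T_f(w)=\sum_{i\ne j}h_{ij}\psi_f(e_i)\bar w(e_j)+\sum_ih_{ii}(\psi_f\bar w-w')(e_i)+(E_fw)\,\psi_f(e)^\top H\mathbf 1. \tag{3.1}$$

The three terms are centred, with variances at most $Cpb^2$, $Cp\tau b^2l^2$ and $Cpb^2$. □

Fix a $C^\infty$ function $\phi\not\equiv0$ supported in $(0,1/2)$ with $\int\phi=0$. For an integer $l$ and $\theta\in\{-1,1\}^l$ put

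$$u_\theta=a\sum_{k=1}^l\theta_k\phi(lF_0-k+1),\qquad f_\theta=f_0(1+u_\theta),\qquad w_\theta=\{\log(1+u_\theta)\}'=\psi_0-\psi_{f_\theta}.$$

There is a constant $a_1\in(0,1)$ such that, for $0<a\le a_1l^{-s}$, we have $|u_\theta|\le1/2$, $f_\theta\in\mathcal F_s$ and

$$\|w_\theta\|_\infty\le Cal,\qquad\|w_\theta'\|_\infty\le Cal^2,\qquad \mathrm{Var}_{f_\theta}w_\theta\ge ca^2l^2. \tag{3.2}$$

For the last bound, $w_\theta$ vanishes with probability at least $1/2$, so its variance is at least half of its second moment.

THEOREM 3.1. (*Two-point Bound*). *Under* (i), (ii) *and* (iv), *for every $s>0$,*

$$\Delta_n\ge c\min\{1,\sqrt n\,(p/n)^{s/2}\}.$$

PROOF. Take $l=\lceil\tau^{-1/2}\rceil$, $a=a_1\min(l^{-s},n^{-1/2})$ and $b=a\sqrt n$. It is enough to prove $\Delta_n\ge cb$. Let all $\theta_k=1$, and write $f_1,u,w$ for the resulting functions. Put $R=\prod(1+u(e_i))$, $R_Y=E_0[R\mid Y]$ and $T=T_{f_0}(w)$.

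Since $T=T_{f_1}(w)+|Z^\top w(e)|^2$, Lemma 3.1 and (3.2) give

$$E_0[(R-R_Y)T]=E_1T\ge p\,\mathrm{Var}_1w\ge cb^2,\qquad E_0T^2\le Cb^2.$$

Hence $E_0(R-R_Y)^2\ge cb^2$. Let $\Gamma(x)=E_0(R-x)_+-E_0(R_Y-x)_+$. Then $2\int_0^\infty\Gamma=E_0(R-R_Y)^2$.

Now $E_0(R-x)_+$ is the supremum of $P_1(A)-xP_0(A)$ over events $A$, and $E_0(R_Y-x)_+$ is the same supremum over randomized tests based on $Y$. So (1.3) gives $\Gamma(x)\le(1+x)\Delta_n$. Also $\Gamma(x)\le\min\{E_0(R-x)_+,E_0(x-R)_+\}$, since $R$ and $R_Y$ have mean one. Splitting the integral at $|x-1|=Ab$, with $A\ge1$, we get

$$cb^2\le CA^2b\,\Delta_n+(Ab)^{-2}E_0(R-1)^4.$$

The partial products of $R$ form a martingale with bounded fourth moments. Burkholder's inequality therefore gives $E_0(R-1)^4\le Cb^4$. Taking for $A$ a large constant completes the proof. □

For $s>2$ a stronger obstruction comes from many small losses together.

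THEOREM 3.2. (*Bound for Smooth Densities*). *Under* (i), (ii) *and* (iv), *if $s>2$, then*

$$\Delta_n\ge c\min(1,p/p_s)-o(1).$$

PROOF. By Theorem 3.1 we may assume $\tau\le n^{-1/s}$. Passing to a subsequence, we may assume $\min(1,p/p_s)\to\lambda>0$. Take

$$l=\lceil\min(N,\tau^{-2/5})\rceil,\qquad a=a_0\sqrt{l/n},\qquad J=pa^2l^2,$$

with a small constant $a_0$. Then $a\le a_1l^{-s}$, and

$$l\to\infty,\qquad al^2\to0,\qquad\tau l^2\to0,\qquad J/\sqrt l\to a_0^2\lambda. \tag{3.3}$$

Let $\theta$ be uniform, and let $\bar f$ be the marginal density of $e$. Let $p_\theta(Y)=\int f_\theta^{\otimes n}(Y+Z\delta)\,d\delta$, and let $\bar p$ be its average over $\theta$. Define

$$i(\theta,e)=\log\frac{f_\theta^{\otimes n}(e)}{\bar f(e)},\qquad i_Y=\log\frac{p_\theta(Y)}{\bar p(Y)},\qquad\ell=i(\theta,e)-i_Y.$$

Note that $E\exp(-\ell)=1$.

*Step 1: $\mathrm{Var}\,i(\theta,e)\le Cl$.* Let $n_k$ be the number of $F_0(e_i)$ in the cell $((k-1)/l,k/l]$. These counts are multinomial and independent of $\theta$. With $\hat\theta_k=E[\theta_k\mid e]$ we have $i(\theta,e)=\sum_k\log(1+\theta_k\hat\theta_k)$.

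Given the counts, the terms are independent. They have bounded second moments, because $1+\theta_k\hat\theta_k$ is at most $2$ and its reciprocal has mean one. Their conditional means are mutual informations, so they lie in $[0,\log2]$ and increase with $n_k$. Increasing functions of distinct multinomial counts are negatively correlated (Joag-Dev and Proschan (1983)). The claim follows.

*Step 2: $P(\ell\ge cJ)\ge c$ for large $n$.* Write $w=w_\theta(e)$ and $\hat w=E[w\mid e]$. Let $C_0$ bound all $|\psi_{f_\theta}'|$, and put $b=1/(2C_0)$.

By (3.2) and (3.3), the map $e\mapsto e-bHw_\theta(e)$ is a diffeomorphism of each affine space $\{Y+Z\delta\}$. Hence, by a change of variables given $(\theta,Y)$,

$$E\exp(\Lambda-\ell)=1,\qquad\text{where }\ \Lambda=\log\frac{\bar f(e-bHw)}{\bar f(e)}+\log\det\{I_p-bG_{w_\theta'}(e)\}.$$

So $\ell\ge\Lambda-O_P(1)$. Jensen's inequality under the posterior, with Taylor's formula, gives for every vector $d$

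$$\log\bar f(e+d)-\log\bar f(e)\ge-(\psi_0(e)-\hat w)^\top d-C_0|d|^2/2.$$

Use $\psi_0=\psi_{f_\theta}+w_\theta$, and $\log\det(I_p-B)\ge-\mathrm{tr}B-\|B\|_F^2$ for symmetric $B$ with $\|B\|\le1/2$. We obtain

$$\Lambda\ge bT_{f_\theta}(w_\theta)+\frac b4|Z^\top w|^2-\frac b2|Z^\top\hat w|^2-b^2\|G_{w_\theta'}(e)\|_F^2. \tag{3.4}$$

The first term is $O_P(\sqrt J)$ by Lemma 3.1. For the last term,

$$E_{f_\theta}w_\theta'=\int f_0''\log(1+u_\theta)+\int f_0u_\theta w_\theta'=O(a+a^2l^2)=o(al),$$

so that

$$E_{f_\theta}\|G_{w_\theta'}\|_F^2\le p(E_{f_\theta}w_\theta')^2+Cp\tau a^2l^4=o(J).$$

By (3.2) and (i), $E|Z^\top w|^2\ge cJ$ and $E|Z^\top w|^4\le CJ^2$. By the Paley–Zygmund inequality, $P(|Z^\top w|^2\ge c_1J)\ge c_1$, with $c_1$ independent of $a_0$.

It remains to bound the third term. If $F_0(e_i)$ is in the $k$th cell, then $|\hat w_i|\le Cal(|\hat\theta_k|+a)$. Also $E[\hat\theta_k^2\mid n_k]\le Cn_ka^2$, since the left side is at most the squared Hellinger distance between the two possible laws of the data in that cell. The vector $\hat w$ is exchangeable, so (i) gives

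$$E|Z^\top\hat w|^2\le CpE\hat w_1^2\le CJ\Big(\sum_k\frac{a^2En_k^2}{n}+a^2\Big)\le CJa_0^2.$$

Fix $a_0$ so small that $P(|Z^\top\hat w|^2>c_1J/4)\le c_1/2$. Since $J\to\infty$, (3.4) proves the claim.

*Step 3.* Let $e^\circ=\mathcal K(Y)$, where $\mathcal K$ attains (1.3) within $1/n$. Subtract $Ei(\theta,e)$ from each of $i(\theta,e)$, $i(\theta,e^\circ)$ and $i_Y$, and divide by $\sqrt l$. Call the results $U$, $U^\circ$ and $U_Y$.

Weighting by $\exp(-i_Y)$ makes $\theta$ independent of $(Y,e^\circ)$. Hence $E\exp\{i(\theta,e^\circ)-i_Y\}=1$, and so $U^\circ\le U_Y+o_P(1)$. Therefore

$$E\arctan U-\pi\Delta_n\le E\arctan U^\circ+o(1)\le E\arctan U_Y+o(1).$$

On the other hand, $U-U_Y=\ell/\sqrt l\ge-o_P(1)$. By Steps 1 and 2, with probability at least $c$ we have both $|U|\le C$ and $U-U_Y\ge c\lambda$. Thus $E\arctan U-E\arctan U_Y\ge c\lambda-o(1)$. □

## 4. Independent residuals based on the $L_1$-norm

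Assume (i)–(iv) and $s>1$. Until Theorem 4.3, fix $\lambda\in(0,1]$ and suppose $\lambda_n\le\lambda$. Put

$$q=\lceil\lambda^{2/t}p_s\rceil\ge p,\qquad\tau=q/n,\qquad\alpha=t-1,\qquad\gamma=\frac{2s-2}{2s+1},\qquad\rho=\sqrt q\log n.$$

The design conditions imply

$$\Big|\sum z_i\Big|^2\le Cq,\qquad h_{ii}\le C\tau,\qquad\Big\|\sum_{i\in A}z_iz_i^\top\Big\|\le\omega:=C\tau\log n\quad(|A|\le q). \tag{4.1}$$

Constants do not depend on $\lambda$. Terms $o(1)$ may depend on it, but they are uniform in the densities and in the matrices considered. We write $a\lesssim b$ for $a\le Cb(\log n)^C$.

Let $\mathcal F^*$ be the class (2.1) with $c_0/2$ in place of $c_0$, a large constant $L^*$ in place of $L$, and the further conditions

$$r\in C^3,\qquad\|r''\|_\infty\le L^*\tau^{(\alpha-1)/2},\qquad\|r'''\|_\infty\le L^*n^2.$$

For $f\in\mathcal F^*$ we have $\psi_f=\psi_0-f_0\cdot(r_f'/r_f)(F_0)$. So $\psi_f$ is sub-Gaussian under every member of $\mathcal F^*$. Moreover $c\le I(f)\le C$, the lower bound coming from $\|f\|_\infty\le\int|f'|\le I(f)^{1/2}$, and

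$$|\psi_f(x+d)-\psi_f(x)|\le C|d|^\alpha\ \ (|d|\le1),\qquad\|\psi_f'\|_\infty\le C\tau^{(\alpha-1)/2},\qquad\|\psi_f''\|_\infty\le Cn^2. \tag{4.2}$$

We solve (1.2) by applying a fixed measurable rule to $Y$, so that $\tilde e$ is a function of $Y$. For $g\in\mathcal F^*$, let $\Pi_g$ be the distribution on the ball $\{|\delta|\le\rho\}$ with density proportional to $\prod_ig(\tilde e_i+z_i^\top\delta)$. The *draw with pilot $g$* is

$$e^*=\tilde e+Z\delta,\qquad\delta\sim\Pi_g. \tag{4.3}$$

This is again a vector of residuals.

### 4.1. Some lemmas

LEMMA 4.1. *For each $f\in\mathcal F_s$ there is $f^*\in\mathcal F^*$ with $\mathrm{TV}(f^{\otimes n},f^{*\otimes n})\le C\lambda+o(1)$.*

PROOF. Extend $r_f$ to the line with bounded $C^s$ norm. Convolve it with a smooth compactly supported kernel of order $\lceil s\rceil$ and width $\sqrt\tau$, restrict to $[0,1]$, and normalize. For large $n$ the result defines a member of $\mathcal F^*$, and it is uniformly within $C\tau^{s/2}$ of $r_f$. By tensorization of the Hellinger distance, the total variation is at most $C\sqrt{n\tau^s}$. This is $C\lambda+o(1)$ for $s\le2$ and $o(1)$ for $s>2$. □

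From now on $f,g\in\mathcal F^*$. Write $P=f^{\otimes n}$, $E=E_f$, $\psi=\psi_f$ and $I=I(f)$. Lemmas 4.2–4.7 and Theorem 4.1 use only $Z^\top Z=I_p$, (4.1), and the fact that the number of rows lies between $cn$ and $n$. They will also be applied to subsamples.

LEMMA 4.2. (*LAD Fit*). $P(|\tilde e-e|\le\sqrt{q\log n})\to1$.

PROOF. Let $m_f$ be the median of $f$. Put $d=a\mathbf 1/\sqrt n+Z\delta$ and

$$\Phi(a,\delta)=\sum_i(|e_i-m_f-d_i|-|e_i-m_f|).$$

Consider the sphere $a^2+|\delta|^2=R^2$, where $R^2=q\log n$. There $|d|^2\ge R^2/2$ by (4.1). The $q$ indices with largest $|z_i^\top\delta|$ contribute $o(R^2)$ to $|d|^2$. The others have $|d_i|\le R/\sqrt n+R\sqrt{\omega/q}\le1$.

Each summand of $\Phi$ has nonnegative mean, and $f\ge c$ on $[m_f-1,m_f+1]$. Hence $E\Phi\ge cR^2$ on the sphere. Symmetrization and contraction give $E\sup|\Phi-E\Phi|\le CR\sqrt{p+1}=o(R^2)$. So $\Phi>0$ on the sphere with probability tending to one, and then by convexity every minimizer lies inside it. □

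LEMMA 4.3. (*Uniform Curvature*). *Let $\eta=\tau^{\alpha/2}\log^2n$. With probability tending to one,*

$$\sup_{|\delta|\le2\rho}\|G_{\psi_g'}(e+Z\delta)-(E\psi_g')I_p\|\le\eta.$$

PROOF. Let $b=C\tau^{(\alpha-1)/2}$, which bounds $|\psi_g'|$. Fix $\delta$ and a unit vector $a$, and consider

$$\sum_i(z_i^\top a)^2\{\psi_g'(e_i+z_i^\top\delta)-E\psi_g'\}.$$

Remove the $q$ indices with largest $|z_i^\top a|$ and the $q$ with largest $|z_i^\top\delta|$. By (4.1) they contribute at most $4b\omega$. The others satisfy $(z_i^\top a)^2\le\omega/q$ and $|z_i^\top\delta|\le2\sqrt\omega\log n$.

For $|d|\le1$, (4.2) gives

$$|E\psi_g'(e_1+d)-E\psi_g'(e_1)|=|E\{\psi_g(e_1+d)-\psi_g(e_1)\}\psi(e_1)|\le C|d|^\alpha.$$

So the remaining sum has mean $O((\sqrt\omega\log n)^\alpha)$. By Hoeffding's inequality it deviates from its mean by more than $Ab\sqrt{\omega\log n}$ with probability at most $2\exp(-A^2q\log n/2)$. For constant $A$, all three error terms are $o(\eta)$.

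Take $A$ large, and apply a union bound over a $1/4$-net for $a$ and an $n^{-4}$-net for $\delta$. The bound on $\psi_g''$ extends the estimate to all $\delta$. □

Put $u=\log(g/f)$, $w=u'=\psi-\psi_g$, $\bar w=w-Ew$ and $v=E\bar w^2$. Suppose $\|r_f-r_g\|_2\le\epsilon$. Lemma 2.4 applied to $\log r_g-\log r_f$, together with $Ew=Eu\psi$, gives

$$Eu^2\le C\epsilon^2,\qquad|Ew|\le C\epsilon,\qquad Ew^2\le C\epsilon^{2-2/s},\qquad\|w\|_\infty\le C\epsilon^\gamma. \tag{4.4}$$

Let $\Omega_0$ be the event that $|e-\tilde e|\le\rho$ and

$$\sup_{|\delta|\le\rho}\|G_{\psi_h'}(\tilde e+Z\delta)-(E\psi_h')I_p\|\le\eta\quad(h=f,g),\qquad|Z^\top\psi_g(\tilde e)|\le C\sqrt{q\log n}. \tag{4.5}$$

We have $E|Z^\top\psi_g(e)|^2\le Cq$ and $|E\psi_g'|=|E\psi_g\psi|\le C$. So Lemmas 4.2 and 4.3 give $P(\Omega_0)\to1$.

Let $\mu$ be the law of (4.3) when $\tilde e$ has its conditional distribution given $\Omega_0$. It is within $o(1)$ in total variation of the law of $e^*$.

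LEMMA 4.4. (*Entropy of a Draw*). *We have*

$$D(\mu\|P)\le\frac{E_\mu|Z^\top w(e)|^2}{2(I-\eta)}+o(1),\qquad D(\mu\|P)\le C\sqrt n\,\rho. \tag{4.6}$$

*If $\|r_f-r_g\|_2\le\epsilon$ with $N^{-s}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant, then $D(\mu\|P)\le Cq\epsilon^{2-2/s}$.*

PROOF. Condition (4.5) depends only on $\tilde e$. Given $\Omega_0$ and $\tilde e$, the error vector is $\tilde e+Z\delta$ with $\delta\sim\Pi_f$. Hence

$$D(\mu\|P)=E_\mu D(\Pi_g\|\Pi_f)-\log P(\Omega_0).$$

The gradient of $\log(d\Pi_g/d\Pi_f)$ is $Z^\top w$, and $E\psi'=I$. So Lemma 2.2 gives the first bound. The second holds because this gradient has norm at most $C\sqrt n$.

Write $D=D(\mu\|P)$. By (4.1), (4.4) and (4.6),

$$D\le C_1E_\mu|Z^\top\bar w|^2+Cq\epsilon^2+o(1).$$

For small $\epsilon_0$, Lemmas 2.1 and 2.3 give

$$2C_1E_\mu|Z^\top\bar w|^2\le D+Cpv+Cp\|w\|_\infty^4.$$

Since $4\gamma\ge2-2/s$ and $qN^{2-2s}\to\infty$, the last claim follows. □

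Let $\mathcal N\subset\mathcal F^*$ be a net as in Lemma 2.4, for the distance $\|r_f-r_g\|_\infty$. The *net estimate* from a sample is a maximizer over $\mathcal N$ of the i.i.d. likelihood.

LEMMA 4.5. (*Pilot*). *Suppose a sample has a law $\mu'$ with $D(\mu'\|P)\le D$. With probability $1-o(1)$ its net estimate $\hat f$ satisfies*

$$\|r_{\hat f}-r_f\|_2^2\le C_2(N+D\log n)/n,$$

*where $C_2\ge1$ is a constant.*

PROOF. Let $r_1$ be a net point within $N^{-s}$ of $r=r_f$. For any net point $r_2$,

$$\int r\sqrt{r_2/r_1}=\int\sqrt{r_1r_2}+\int(r-r_1)\big(\sqrt{r_2/r_1}-1\big)\le1-c\|r_2-r\|_2^2+CN^{-2s}.$$

Apply Markov's inequality to the square root of the likelihood ratio and sum over the net. This gives

$$P(\|r_{\hat f}-r\|_2^2>x)\le\exp(CN-cnx).$$

Now use the second inequality of Lemma 2.1. □

For the next two lemmas suppose that the pilot is *accurate*, meaning $\|r_f-r_g\|_2^2\le3C_2N^{-2s}$. Put

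$$\sigma=N^{1-s},\qquad k=N^{\gamma/2},\qquad\kappa=\sigma k,\qquad\zeta=\sigma k^2,\qquad J=q\sigma^2.$$

Then $v\le C\sigma^2$ and $\|w\|_\infty\le C\kappa$ by (4.4). Also $\tau$ is of order $N^{-2-1/t}$ and $J$ is of order $N^{1-1/t}$. The following quantities are of the order of the stated powers of $N$.

| quantity | exponent of $N$ |
|---|---|
| $J\sigma$ | $2-s-1/t$ |
| $\zeta$ | $-(s-1/2)\gamma$ |
| $JN^{-\alpha}$ | $-\alpha(1-1/t)$ |
| $\zeta^4q\tau$ | $2s-3-2/t-(4s-2)\gamma$ |
| $\kappa^3q\sqrt{\tau J}$ | $1/2-2/t-(s-1)\gamma$ |
| $k^4\tau$ | $2\gamma-2-1/t$ |
| $\tau q\kappa^2$ | $\gamma-1-2/t$ |

Every exponent is negative for $s>1$, as one checks separately for $s\le2$ and $s\ge2$. So these quantities tend to zero even after multiplication by powers of $\log n$. The same holds for $J\eta$, for $J\tau$ and for $J\kappa^2=J\sigma\zeta$.

We need two more estimates. Let $\psi_*$ be the moving average of $\psi$ over a window of length $1/N$. By (4.2), $|\psi-\psi_*|\le CN^{-\alpha}$ and $|\psi_*'|\le CN^{1-\alpha}$. Therefore

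$$v_1:=E\psi w=E(\psi-\psi_*)w+Eu(\psi\psi_*-\psi_*')=O(\sigma N^{-\alpha}). \tag{4.7}$$

Next, the function $\xi=\psi\bar w-w'$ has mean zero and satisfies

$$n\tau^2E\xi^2\le C\lambda^2+o(1),\qquad\tau\|\xi\|_{sg}\le C\sqrt{N/n}. \tag{4.8}$$

Indeed $\|\psi\bar w\|_{sg}\le C\kappa$ and $n\tau^2\kappa^2\to0$. For $s\le2$ we have $\|w'\|_\infty\le C\tau^{s/2-1}$ and $n\tau^s\to\lambda^2$. For $s>2$, Lemma 2.4 gives $Ew'^2\le CN^{4-2s}$ and $\|w'\|_\infty\le CN^{5/2-s}$, while $n\tau^2N^{4-2s}\to\lambda^2$.

LEMMA 4.6. (*Quadratic Forms*). *Let $\phi,\phi^\circ\in\{\psi,\bar w/\sigma\}$. Let $B$ satisfy $\|B\|\lesssim1$ and $|B_{ii}|\lesssim\tau$, with all rows and columns of squared norm $\lesssim\tau$. Put $V=\phi(e)^\top B\phi^\circ(e)$. For each constant $x$,*

$$\log E\exp\{x\sigma(V-EV)\}\lesssim J.$$

PROOF. Both functions are centred, with variance at most $C$ and sub-Gaussian norm at most $Ck$. Their cumulant generating functions at $y$ are at most $Cy^2$ for $|y|\le1/k$, and at most $Ck^2y^2$ for all $y$. By the Cauchy–Schwarz inequality we may treat the diagonal separately. It is a sum of independent sub-exponential terms, and its contribution is $\lesssim\sigma^2k^4n\tau^2=Jk^4\tau\lesssim J$.

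The off-diagonal part is four times the average, over all subsets $A$, of

$$\sum_{i\in A}\phi(e_i)b_i,\qquad b_i=\sum_{j\notin A}B_{ij}\phi^\circ(e_j).$$

By Jensen's inequality it is enough to treat one $A$. Integrating over the $e_i$ with $i\in A$ bounds the exponential moment by

$$E\exp(C\sigma^2|b|^2)+E\big[\exp(C\sigma^2k^2|b|^2)\,1\{\max|b_i|>c/(\sigma k)\}\big]. \tag{4.9}$$

Lemma 2.3 gives $\log E\exp(y|b|^2)\lesssim yq+y^2k^4q$ for $0\le y\le c/(k\|B\|)^2$. Since $\zeta$ is polynomially small, this applies with $y=C\sigma^2$ and with $y=2C\sigma^2k^2$. The resulting bounds are $\lesssim J$ and $\lesssim q\zeta^2$.

Finally $\|b_i\|_{sg}\lesssim k\sqrt\tau$. So the event in (4.9) has probability at most $2n\exp\{-c/(\zeta^2\tau\log^Cn)\}$. Since $\zeta^4q\tau$ is polynomially small, the second term of (4.9) tends to zero by the Cauchy–Schwarz inequality. □

The next lemma needs the exact leading constant, because $J\to\infty$.

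LEMMA 4.7. (*Laplace Transform*). *Let $A$ be symmetric with zero diagonal, with $\|A\|\le C$ and rows of squared norm at most $C\tau$. Let $|d_j|\le C\tau$. Then $T=\psi(e)^\top A\bar w(e)+\sum_jd_j\xi(e_j)$ satisfies*

$$\log E\exp T\le\tfrac12Iv\|A\|_F^2+C\lambda^2+o(1).$$

PROOF. We use the following consequence of Taylor's formula. If $W$ is centred and $\|W\|_{sg}\le b\le1$, then $\log E\exp W\le\frac12EW^2+Cb^3$. With (4.8), $N^{3/2}/\sqrt n\to0$ and Lemma 4.6, this gives $\log E\exp(2T)\le x_n/2$. Here $x_n=J(\log n)^{C_3}$, and $C_3$ is a large constant.

Let $A_-$ be the lower triangular part of $A$. It is a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $A$ on disjoint rows and columns. Hence $\|A_-\|\le C\log n$. Put $a=A_-\psi(e)$ and $b=A_-\bar w(e)$. Then $T$ is the sum of the martingale differences

$$T_j=a_j\bar w(e_j)+b_j\psi(e_j)+d_j\xi(e_j).$$

Let $\chi_j=\log E[\exp T_j\mid e_1,\dots,e_{j-1}]$, so that $E\exp(T-\sum\chi_j)=1$. The conditional variances of the $T_j$ add up to

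$$v|a|^2+I|b|^2+2v_1a^\top b+|d|^2E\xi^2+2\ell,\qquad\ell=(E\bar w\xi)\,d^\top a+(E\psi\xi)\,d^\top b. \tag{4.10}$$

By (4.8), $\|\ell\|_{sg}\le C\kappa\log n$. Apply Lemma 4.6 with $B=A_-^\top A_-$, and sub-Gaussian tail bounds to $a_j,b_j,\ell$. They give an event $\Omega$, with $P(\Omega^c)\le C\exp(-x_n)$, on which

$$|a|^2\le I\|A_-\|_F^2+2x_n/\sigma,\qquad|b|^2\le v\|A_-\|_F^2+2\sigma x_n,$$

$$\max_j(\kappa|a_j|+|b_j|)\le C\kappa\sqrt{\tau x_n},\qquad|\ell|\le C\kappa\sqrt{x_n}\log n.$$

On $\Omega$ we have $|a|^2\le Cq$ and $|b|^2\le CJ$. So $|v_1a^\top b|\le CJN^{-\alpha}$ by (4.7). By the table and (4.8), the sum (4.10) is at most $Iv\|A\|_F^2+C\lambda^2+o(1)$.

The cubic remainders add up to at most

$$C\sum_j\big(\kappa|a_j|+|b_j|+\sqrt{N/n}\big)^3\le C\kappa^3q\sqrt{\tau x_n}+CN^{3/2}/\sqrt n=o(1).$$

Thus on $\Omega$ the sum $\sum\chi_j$ is at most the bound claimed in the lemma. Finally,

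$$E[\exp(T)1_{\Omega^c}]\le\{E\exp(2T)\,P(\Omega^c)\}^{1/2}\to0.$$

□

### 4.2. Main results

To *shuffle* a vector is to apply an independent uniform permutation to its entries.

THEOREM 4.1. (*Shuffled Draw*). *Under the assumptions of this section, let $f,g\in\mathcal F^*$, with $g$ nonrandom and accurate. Then the law of the shuffled draw* (4.3) *is within $C\lambda+o(1)$ of $f^{\otimes n}$ in total variation.*

PROOF. Put $Q=T_f(\bar w)/I$, and let $\nu$ have density $\exp(Q)/E\exp Q$ with respect to $P$. By (3.1), $Q$ has the form in Lemma 4.7, with $A$ the off-diagonal part of $H/I$ and $d_j=h_{jj}/I$. Hence

$$\log E\exp Q\le\frac{pv}{2I}+C\lambda^2+o(1). \tag{4.11}$$

*Step 1: $\mu$ is close to $\nu$.* Lemma 4.4 gives $D(\mu\|P)\le CJ$. Apply Lemma 4.6 with $B=H$ and then Lemma 2.1. Since $J\sigma$ is polynomially small,

$$E_\mu|Z^\top\bar w|^2=pv+o(1). \tag{4.12}$$

Fix $\tilde e$ satisfying (4.5). Since $E\psi_g'=I-v_1$, the negative log density $U$ of $\Pi_g$ has Hessian between $(I/2)I_p$ and $2I\,I_p$. Also $|\nabla U(0)|=o(\rho)$. Therefore

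$$U-U(0)\ge(I/16-o(1))\rho^2\ \text{ for }|\delta|\ge\rho/2,\qquad U-U(0)\le(I/64+o(1))\rho^2\ \text{ for }|\delta|\le\rho/8.$$

Comparison of volumes gives $\Pi_g(|\delta|\ge\rho/2)\le8^p\exp(-c\rho^2)$, which is smaller than any power of $n$.

Let $\varphi$ be a smooth cutoff with bounded gradient, equal to one for $|\delta|\le\rho/2$ and to zero near $|\delta|=\rho$. Integrate the divergence of $\varphi\exp(-U)Z^\top\bar w$ over the ball. All factors are polynomially bounded there, so

$$E_\mu\Big[\psi_g^\top H\bar w-\sum h_{ii}w'(e_i)\Big]=o(1).$$

Because $\psi=\psi_g+w$, this says that $I\,E_\mu Q=E_\mu(Z^\top w)^\top Z^\top\bar w+o(1)$. Combine this with (4.6), (4.12) and $J\eta\to0$:

$$\begin{aligned}D(\mu\|\nu)&=D(\mu\|P)-E_\mu Q+\log E\exp Q\\&\le\frac1{2I}\big\{(Ew)^2|Z^\top\mathbf 1|^2-E_\mu|Z^\top\bar w|^2\big\}+\log E\exp Q+o(1)\\&=\log E\exp Q-\frac{pv}{2I}+o(1).\end{aligned}$$

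Here $(Ew)^2|Z^\top\mathbf 1|^2\le CJ/N^2\to0$. By (4.11), and since a divergence is nonnegative,

$$\mathrm{TV}(\mu,\nu)\le C\lambda+o(1),\qquad\log E\exp Q\ge\frac{pv}{2I}-o(1). \tag{4.13}$$

*Step 2: the shuffle of $\nu$ is close to $P$.* Denote this shuffle by $\bar\nu$. Let $\pi$ be a uniform permutation, and let $Q^\pi$ be $Q$ with $H$ replaced by $H^\pi=(h_{\pi(i)\pi(j)})$. Then

$$E(d\bar\nu/dP)^2=E_\pi E\exp(Q+Q^\pi)\big/(E\exp Q)^2.$$

We have $\|H+H^\pi\|_F^2=2p+2V_\pi^2$, where $V_\pi=\|\sum_iz_iz_{\pi(i)}^\top\|_F$. Apply Lemma 4.7 to $Q+Q^\pi$, and use (4.13) for the denominator. The terms $pv/I$ cancel, and

$$E(d\bar\nu/dP)^2\le\exp\{C\lambda^2+o(1)\}\,E_\pi\exp(vV_\pi^2/I).$$

By (4.1),

$$E_\pi V_\pi^2=\frac{p^2}n+\frac{(\mathbf 1^\top H\mathbf 1-p)^2}{n(n-1)}\le Cq\tau.$$

A transposition changes $V_\pi$ by at most $C\tau$. So Lemma 2.5(b) gives $\|V_\pi\|_{sg}^2\le Cq\tau$. Since $vq\tau\le CJ\tau\to0$, we get $E_\pi\exp(vV_\pi^2/I)\to1$. Hence $\mathrm{TV}(\bar\nu,P)\le C\lambda+o(1)$.

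Shuffling does not increase total variation, so (4.13) completes the proof. □

We now obtain the pilot from the data. Let $m=\lceil6s\rceil+1$. Assign the indices independently and uniformly to blocks $B_1,\dots,B_{m+1}$. We have $E|\sum_{B_j}z_i|^2\le Cq$. By Markov's inequality and Lemma 2.5(a), for large $n$ there is a partition in which every block satisfies

$$|B_j|\ge cn,\qquad\sum_{B_j}z_iz_i^\top\succeq cI_p,\qquad\Big|\sum_{B_j}z_i\Big|^2\le Cq.$$

Fix such a partition and put $B_0=B_1\cup\dots\cup B_m$. After standardization, the design on each of $B_0,\dots,B_{m+1}$ satisfies (4.1). A draw on a block means (4.3) computed from that block alone. The procedure is as follows.

1. Put $g_0=f_0$. For $j=1,\dots,m$, make a draw on $B_j$ with pilot $g_{j-1}$, and let $g_j$ be its net estimate.
2. Make a draw on $B_{m+1}$ with pilot $g_m$, and shuffle it.
3. Take the net estimate from the result of step 2 as pilot. Make a new draw on $B_0$, and shuffle it.

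Let $e^{**}\in R^n$ consist of the outputs of steps 2 and 3. It is a randomized function of $Y$. Its entries are a rearrangement of the residuals $y_i-x_i^\top\beta^*$, where $\beta^*$ takes one value on $B_0$ and one on $B_{m+1}$.

THEOREM 4.2. (*Independent Residuals*). *Assume* (i)–(iv), *$s>1$, and $\lambda_n\le\lambda$ for a fixed $\lambda\in(0,1]$. Then*

$$\limsup_{n\to\infty}\ \sup_{\beta\in R^p,\ f\in\mathcal F_s}\mathrm{TV}(\text{law of }e^{**},f^{\otimes n})\le C\lambda.$$

PROOF. By Lemma 4.1, applied to the input and to the target, we may assume $f\in\mathcal F^*$. The pilot $g_{j-1}$ is independent of the errors on $B_j$. So Lemmas 4.4 and 4.5 show that, with probability tending to one, $\|r_{g_j}-r_f\|_2\le\epsilon_j$ for all $j\le m$, where

$$\epsilon_1^2=C_2(N+C\sqrt n\,\rho\log n)/n\to0,\qquad\epsilon_{j+1}^2=C_2\big(N^{-2s}+C\tau\epsilon_j^{2-2/s}\log n\big).$$

Since $\epsilon_j\ge N^{-s}$ and $\tau N^2\le CN^{-1/2}$, for large $n$

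$$\epsilon_{j+1}^2\le C_2N^{-2s}+N^{-1/3}\epsilon_j^2.$$

Thus $\epsilon_m^2\le3C_2N^{-2s}$, and $g_m$ is accurate with probability tending to one.

Condition on the errors in $B_0$ and on the randomization in step 1, and apply Theorem 4.1 to $B_{m+1}$. It follows that the pair formed by the errors in $B_0$ and the output of step 2 has a law within $C\lambda+o(1)$ of $f^{\otimes n}$.

Step 3 is a randomized function of this pair, so we may replace the law of the pair by $f^{\otimes n}$ at that cost. The pilot of step 3 is then independent of the errors in $B_0$. It is accurate with probability tending to one, by Lemma 4.5 with $D=0$. A second conditional application of Theorem 4.1 finishes the proof. □

THEOREM 4.3. (*Critical Number of Regressors*). *Assume* (i)–(iv), *let $s>0$, and let $p_s$ and $\lambda_n$ be given by* (1.4). *Then*

$$c\min(1,\lambda_n)-o(1)\le\Delta_n\le C\lambda_n+o(1).$$

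*In particular, the residuals and the errors are asymptotically equivalent over $\mathcal F_s$ if and only if $p=o(p_s)$. The lower bound does not require* (iii).

PROOF. The lower bound is Theorem 3.1 for $s\le2$ and Theorem 3.2 for $s>2$. The upper bound is trivial when $\lambda_n\ge1$, which is always the case for $s\le1$. Otherwise pass to a subsequence along which $\lambda_n\to\lambda_0<1$. Apply Theorem 4.2 with $\lambda\in(\lambda_0,1]$, and let $\lambda$ decrease to $\lambda_0$. □

### 4.3. Remarks

First, no other use of $y$ can beat the lower bound uniformly in $\beta$. Suppose a map $\mathcal K(y)$ has error at most $\epsilon$ for all $\beta$ and $f$. Let the mean vector of $y$ be $ZW$, with $W\sim N(0,R^2I_p)$. The total variation between $(Y,Z^\top e+W)$ and $(Y,W)$ is at most $E\min(1,|Z^\top e|/R)$. For fixed $n$ this tends to zero as $R\to\infty$, uniformly over $\mathcal F_s$. Hence the maps $\mathcal K(Y+ZW)$ show that $\Delta_n\le\epsilon$.

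Next, the change of exponent at $s=2$ has a heuristic explanation. At resolution $1/l$, the estimation of $\beta$ removes a fraction $l^2p/n$ of the information. For $l\ge N$ the class can carry total information $nl^{-2s}$ at that resolution. The loss, divided by the standard deviation of the log likelihood ratio, is then $(p/\sqrt n)\,l^{2-s}$. Over $N\le l\le\sqrt{n/p}$ this is largest at the left end when $s>2$ and at the right end when $s<2$. In both cases the maximum is $\lambda_n$.

Lastly, we note the limits of the result. The reference density, which fixes the order of the tails, and the constants of the class are assumed known. Condition (iii) excludes one-way layouts with many groups, for which we do not prove the upper bound. No claim of computational efficiency is made for the net estimate.

## 5. Some related topics

### 5.1. Kernel estimation of the error density

Assume (i)–(iv), $s>1$ and $p=o(p_s)$. Letting $\lambda$ decrease slowly with $n$ in Theorem 4.2 makes the total variation tend to zero. Put

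$$f_n^{**}(x)=(nh_n)^{-1}\sum_{i=1}^nK\Big(\frac{e_i^{**}-x}{h_n}\Big),$$

and let $f_n$ be the same estimator computed from the true errors. The following is immediate.

THEOREM 5.1. *Under these assumptions, the total variation between the laws of the random functions $f_n^{**}$ and $f_n$ tends to zero. This holds uniformly over $\mathcal F_s$, over all kernels, and over all rules that choose the window width from the sample.*

For example, let $K$ be a bounded density with compact support, and let $h_n$ be nonrandom with $h_n\to0$ and $nh_n\to\infty$. Then Parzen's (1962) theorem gives

$$\sqrt{nh_n}\,\{f_n^{**}(x)-Ef_n(x)\}\xrightarrow{L}N\Big(0,\ f(x)\int K^2\Big).$$

More generally, every test, confidence set or estimator designed for an i.i.d. sample keeps its level, power, coverage and bounded risk, up to $o(1)$, when applied to $e^{**}$. This includes procedures for the density at the median, the quantity needed to standardize LAD tests.

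### 5.2. The white noise model

Nussbaum (1996) considered densities $r$ on $[0,1]$ that are bounded below and lie in a Hölder ball of order greater than $1/2$. He proved that an i.i.d. sample from $r$ is asymptotically equivalent to observing

$$dX(x)=\sqrt{r(x)}\,dx+\frac1{2\sqrt n}\,dW(x),\qquad0\le x\le1, \tag{5.1}$$

where $W$ is a Brownian motion. The variables $F_0(e_i)$ form such a sample from $r_f$. The triangle inequality for the Le Cam distance and Theorem 4.3 give the following.

THEOREM 5.2. *Assume* (i)–(iv) *and $s>1/2$. The residuals of* (1.1) *are asymptotically equivalent over $\mathcal F_s$ to* (5.1) *with $r=r_f$ if and only if $p=o(p_s)$.*
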